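# The Price of Feedback in Particle Filtering. Nearly Tight Black-Box Bounds for Belief Tracking in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a controller acts on the output of a particle filter, its actions depend on the filter's random numbers. We determine, up to a squared logarithm, the worst-case cost of this dependence at fixed accuracy. The task is to estimate $K$ bounded belief features at each of $n$ steps, with black-box access to a correctly specified model and no access to the controller. The one quantitative assumption is that the smoothing density, relative to the predictive law and taken at the true state, has mean at most $\Lambda$. No mixing or smoothness is required.

If the controller ignores the estimates, the bootstrap filter reaches mean error $\varepsilon$ with $O(\Lambda n^2/\varepsilon^2)$ model calls. Under linear feedback the same filter, with multinomial resampling at every step, can need order $n^3$ calls. We give a filter that is accurate under every controller with $O(\Lambda\sqrt K\,n^{5/2}/\varepsilon^2)$ calls. We then prove that every algorithm with this guarantee needs $\Omega(\Lambda\sqrt K\,n^{5/2}/\log^2(n\Lambda))$ calls, for $\varepsilon=1/16$, $K\le n$, $\Lambda\ge6$ and $n$ large compared with $\log(n\Lambda)$.

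**Key-words:** Partially Observable Markov Decision Problems, particle filtering, feedback, query complexity, adaptive data analysis

## 1 Introduction

Take a Partially Observable Markov Decision Problem (POMDP) with horizon $n$, in the simulator form used by Coquelin et al. (2008). The **state process** and the **observation process** are
$$X_1=F(U_0),\qquad X_{t+1}=F(X_t,A_t,U_t),\qquad Y_t=G(X_t,V_t).$$
The $U_t$ and $V_t$ are independent and uniform on $[0,1]$, and $Y_t$ has density $g(X_t,\cdot)$ with respect to a $\sigma$-finite measure $dy$. All spaces are standard Borel. All functions are measurable and may depend on time.

The **belief** $b_t$ is the law of $X_t$ given the history $H_t=(Y_{1:t},A_{1:t-1})$. A function $f=(f_1,\dots,f_K)$ with values in $[-1,1]^K$ defines the **belief features** $b_t(f)$.

Coquelin et al. optimize policies $A_t=\pi_\theta(b_t(f))$ and run them with a particle filter (PF) in place of $b_t$. They justify this substitution by the convergence theorems for PFs. Those theorems take the inputs of the filter as given. In a feedback loop the inputs are functions of the particles, so they can become correlated with the particles' errors. This raises the question of how much simulation is needed to supply a policy with correct belief features when it acts on them.

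To pose the question for all methods at once, we separate two roles.

A **tracker** is a randomized algorithm that, at time $t$, receives $(A_{t-1},Y_t)$ and outputs $m_t\in\mathbb R^K$. It knows the spaces and the numerical parameters of the problem. It learns about $F,G,g,f$ only by evaluating them, at any arguments it chooses. It may therefore reuse random numbers, look ahead or replay the past. Its **cost** is the maximal number of evaluations over the $n$ steps. Memory and other computation are free.

A **controller** chooses $A_t$ from $Y_{1:t}$, $m_{1:t}$ and its own independent random numbers. It may depend on the model, and the tracker cannot query it. It is **passive** if it ignores $m_{1:t}$, although it may still use the observations.

The tracker is **$\varepsilon$-accurate** for a model and a controller if
$$\mathbb E\,|m_{t,k}-b_t(f_k)|\le\varepsilon\qquad\text{for all }t\le n,\ k\le K.$$
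Here $b_t$ is the true belief along the history that actually occurs.

Existing guarantees for particle-based control cover linear systems (Du et al., 2021), finite action sets with bounded whole-path importance weights (Lim et al., 2023), and finite action sets under a Doeblin condition (Tan & Xu, 2026). For a related sampling problem without feedback, Golowich et al. (2026) give $\chi^2$ criteria for the success of a PF. They also show that myopic particle methods need order $\log n/\log\log n$ particles. We know of no earlier result on the cost of feedback that applies to all filtering algorithms.

Our tools come from adaptive data analysis, where an analyst chooses each question about a sample after seeing earlier answers. Adding noise protects the sample (Dwork et al., 2015; Bassily et al., 2016). Fingerprinting attacks show the limits of that protection (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Hassidim et al. (2020) applied the protection to the random numbers of an algorithm. Beimel et al. (2022) used the attacks to separate adaptive from oblivious inputs for specially designed dynamic problems.

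These attacks do not apply directly to filtering, because a tracker can simulate new states whenever it wishes. The main work below is to construct a filtering problem in which each useful posterior sample costs about $\Lambda n^2$ calls, however it is obtained.

Section 2 defines $\Lambda$ and treats passive controllers. Section 3.1 shows how feedback defeats the usual filter, and Section 3.2 repairs it. Section 3.3 contains the main result, a lower bound for all trackers. Section 4 compares the costs. Proofs are in the appendices.

## 2 Particle Filters (PF)

We use the bootstrap filter of Gordon et al. (1993), with multinomial resampling at every step.

> **Algorithm 1** Bootstrap tracker with $N$ particles
>
> **for** $t=1$ to $n$ **do**
>
> - **Move:** draw $\tilde x_t^i=F(x_{t-1}^i,a_{t-1},u^i_{t-1})$ independently for $i\le N$. At $t=1$, use the initial law.
> - **Weight:** set $w_t^i\propto g(\tilde x_t^i,y_t)$, with equal weights if all these values vanish.
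> - **Output:** $\sum_i w_t^i f(\tilde x_t^i)$.
> - **Resample:** draw $x_t^{1:N}$ independently from $\sum_iw_t^i\delta_{\tilde x_t^i}$.
>
> **end for**

The cost is $3nN$. Write $e_t(\xi,h)$ for the output on a history $h$ with random numbers $\xi$. Write $\bar e_t(h)=\mathbb E_\xi\, e_t(\xi,h)$ for its mean with the history held fixed.

### 2.1 The information constant

Fix a history, and let $\mathbb E^a$ denote expectation for the state chain driven by its actions. Put $z_0=1$ and
$$z_t=\mathbb E^a\prod_{r=1}^t g(X_r,y_r),\qquad 
\ell_{s,t}(x)=\frac{z_{s-1}}{z_t}\,\mathbb E^a\Big[\prod_{r=s}^t g(X_r,y_r)\,\Big|\,X_s=x\Big].$$
Histories with $z_t=0$ have probability zero. The function $\ell_{s,t}$ is the density of the law of $X_s$ given the data up to time $t$, relative to its law just before $Y_s$ is seen.

**Assumption $(\mathrm H_\Lambda)$.** For every passive controller and every $s\le n$, $\ \mathbb E\,\ell_{s,n}(X_s)\le\Lambda$.

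The left side is one plus the conditional $\chi^2$-information between $X_s$ and $Y_{s:n}$, so $\Lambda\ge1$. Any controller combined with any tracker is a single passive controller, whose random numbers include those of the tracker. The assumption therefore holds along every closed-loop run as well.

In two common cases $\Lambda$ does not grow with $n$. Fix the past and the controller's random numbers, and let $p(y\mid x)$ be the density of $Y_{s:n}$ given $X_s=x$. The conditional mean of $\ell_{s,n}(X_s)$ is at most the integral of any function of $y$ that dominates all the $p(y\mid x)$. Hence:

- If the state space is finite, its cardinality is a valid $\Lambda$.
- Suppose $g(x,y)\le\bar g(y)$ with $\int\bar g\,dy\le c_1$. Suppose also that, for each action, the transition laws are bounded above by one measure of mass at most $c_2$. Then $\Lambda=c_1c_2$ is valid.

Neither case needs a lower bound on a density.

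### 2.2 Tracking under a passive controller

**Proposition 1 (Passive controllers).** *Assume $(\mathrm H_\Lambda)$. Let the history be generated by a passive controller, independently of $\xi$. Then, for all $t,k$,*
$$\mathbb E\big(e_{t,k}(\xi,H_t)-b_t(f_k)\big)^2\le\frac{128\,n\Lambda}{N},\qquad 
\mathbb E\big|\bar e_{t,k}(H_t)-b_t(f_k)\big|\le\frac{4n\Lambda}{N}.$$
*In particular, for $0<\varepsilon\le1$, Algorithm 1 is $\varepsilon$-accurate under passive controllers at cost $O(\Lambda n^2/\varepsilon^2)$.*

This is a form of the familiar rule that $N$ should be proportional to $n$. The proof (Appendix A) adapts known second-moment arguments (Cérou et al., 2011; Andrieu et al., 2018; Huggins & Roy, 2019) to an assumption that holds only in the mean.

## 3 Tracking under feedback

### 3.1 The naive method

No value of $N$ makes Algorithm 1 accurate for all models and controllers, even when $n=2$ and $\Lambda=1$. Let the state contain a static variable $x$, uniform on $\{1,\dots,R\}$, and let the observations be constant. Take $(N+1)^{-x}$ as the feature at time 1.

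The digits of $Nm_1$ in base $N+1$ reveal the set of particle positions. The controller plays this set as its action $a$, and the state stores it. If the feature at time 2 is $\mathbf 1\{x\in a\}$, the filter outputs 1 while the true value is at most $N/R$.

A smooth model with a linear policy shows a similar effect over time. Let the state be $(\phi,s_t)$, with $\phi$ static and uniform on the circle, and let the observations be constant. Set
$$s_1=0,\qquad s_{t+1}=s_t+A_t\cos(t\phi),\qquad f=(\cos t\phi,\ \sin s_t),\qquad A_t=\theta\,m_{t,1}.\tag{1}$$
This model satisfies $(\mathrm H_1)$.

**Proposition 2 (Linear feedback).** *For all $n\ge2$ and $N\ge1$ there is a gain $\theta\in(0,1/32]$ for which Algorithm 1, run in the loop (1), satisfies*
$$\mathbb E\big[m_{n,2}-b_n(f_2)\big]\ge\frac1{1088}\min\Big\{1,\frac{n^2}{N}\Big\}.$$

The proof is in Appendix B. The actions resonate with the frequencies that the particles happen to carry. They give the particles a drift that the true belief does not have. A small fixed error then requires order $n^2$ particles, hence order $n^3$ calls.

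### 3.2 A protected particle filter

The remedy is to keep the controller from learning much about any one group of particles. We run independent filters, as in the island method without interaction (Vergé et al., 2015), and release only a noisy average.

> **Algorithm 2** Protected tracker with parameters $M,N,\sigma$
>
> Start $M$ copies of Algorithm 1, each with $N$ particles, using independent random numbers $\xi_1,\dots,\xi_M$.
>
> **for** $t=1$ to $n$ **do**
>
> - **Update** every copy with $(a_{t-1},y_t)$.
> - **Output** $m_t=\frac1M\sum_{i=1}^M e_t(\xi_i,H_t)+\sigma Z_t$, with a fresh $Z_t\sim\mathcal N(0,I_K)$.
>
> **end for**

**Proposition 3 (Arbitrary controllers).** *Assume $(\mathrm H_\Lambda)$, let $0<\varepsilon\le1$, and take*
$$\sigma=\varepsilon/2,\qquad M=\lceil2\sqrt{nK}/\varepsilon\rceil,\qquad N=\lceil768\,n\Lambda/\varepsilon\rceil.$$
*Then Algorithm 2 is $\varepsilon$-accurate under every controller. Its cost is $O(\Lambda\sqrt K\,n^{5/2}/\varepsilon^2)$.*

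The action space is arbitrary, and the controller may be discontinuous.

Noisy aggregation of independent copies is the idea of Hassidim et al. (2020). The proof (Appendix C) uses a variance-sensitive comparison in the spirit of Feldman and Steinke (2018). This comparison avoids logarithmic factors, and each copy needs only bias and variance of order $\varepsilon$.

The guarantee carries over to performance. With bounded rewards, let $Q_t(b,a)$ be the action value of the exact policy $A_t=\pi(b_t(f))$. By telescoping, playing $\pi(m_t)$ changes the expected total reward by
$$\sum_t\mathbb E\big[Q_t(b_t,\pi(m_t))-Q_t(b_t,\pi(b_t(f)))\big].$$
If every map $m\mapsto Q_t(b,\pi(m))$ is $c$-Lipschitz for the $\ell^1$ norm, this change is at most $cnK\varepsilon$ in absolute value.

### 3.3 A lower bound for every tracker

Algorithm 2 pays a factor $\sqrt{nK}$ for feedback. A tracker might hope to avoid it by regenerating particles, backtracking, coupling its simulations, or using no particles at all. In the worst case, none of these gains more than a squared logarithm.

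**Proposition 4 (Main result).** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/16$, $\Lambda\ge6$, $1\le K\le n$ and $n\ge C\log(n\Lambda/\varepsilon)$. Consider a tracker of cost $T$, and the class of models with finite state, observation and action spaces that satisfy $(\mathrm H_\Lambda)$.*

*(i) If the tracker is $\varepsilon$-accurate on this class under every passive controller, then*
$$T\ge\frac{c\,\Lambda n^2}{\varepsilon^2\log^2(n\Lambda/\varepsilon)}.$$

*(ii) If it is $\varepsilon$-accurate on this class under every controller, then*
$$T\ge\frac{c\,\Lambda\sqrt K\,n^{5/2}}{\log^2(n\Lambda)}.$$

The proof (Appendix D) uses a belief spread over many modes. In each mode the features vanish outside a set of states that has posterior probability near one and very small prior probability. The observations identify this set slowly, so $\Lambda$ stays bounded. Finding even one of its points takes about $\Lambda n^2$ calls.

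A tracker with a limited budget can therefore read the features in only a few modes. The controller correlates the outputs with each mode's features, finds which modes the tracker is using, and switches them off. This forces the tracker to explore about $\sqrt{nK}$ modes.

## 4 Comparison of the costs

Table 1 collects the bounds for a small fixed accuracy, in the parameter range of Proposition 4.

| | Passive controllers | All controllers |
|---|---|---|
| Algorithm 1 | $O(\Lambda n^2)$ | unbounded, and $\Omega(n^3)$ already for (1) |
| Best upper bound | $O(\Lambda n^2)$ | $O(\Lambda\sqrt K\,n^{5/2})$ by Algorithm 2 |
| Every tracker | $\Omega(\Lambda n^2/\log^2(n\Lambda))$ | $\Omega(\Lambda\sqrt K\,n^{5/2}/\log^2(n\Lambda))$ |

*Table 1. Worst-case number of model calls.*

For fixed $\Lambda\ge6$ and $K$, feedback moves the optimal horizon exponent from $2$ to $5/2$.

Three limits should be noted:

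- We have not closed the logarithmic gap.
- Under feedback, the lower bound does not match the factor $\varepsilon^{-2}$.
- The hard models are large random tables and the hard controller is adversarial. Smooth models, or a policy known to the tracker, may allow a lower cost.

## A Proof of Proposition 1

Fix $t$ and a history with $z_t>0$. Let $\Gamma_r$ be the posterior law of $X_{1:r}$ given the history up to time $r\le t$. Put $\tilde g_s=g(\cdot,y_s)z_{s-1}/z_s$ and
$$Q_s\varphi(x_{1:s-1})=\mathbb E^a\big[\tilde g_s(X_s)\varphi(X_{1:s})\mid X_{1:s-1}=x_{1:s-1}\big].$$
Then $\Gamma_s(\varphi)=\Gamma_{s-1}(Q_s\varphi)$.

Attach to each particle its ancestral path, and define
$$W_r=\prod_{s\le r}\frac1N\sum_i\tilde g_s(\tilde x_s^i),\qquad \Gamma^N_r(\varphi)=W_r\sum_iw_r^i\,\varphi(\tilde x^i_{1:r}).$$
Both $\Gamma_0$ and $\Gamma^N_0$ are the unit mass on the empty path.

Given the weighted paths at time $s-1$, the $N$ new paths are independent and identically distributed. For nonnegative $\varphi,\psi$, this gives $\mathbb E\,\Gamma^N_s(\varphi)=\Gamma_s(\varphi)$. Writing $\mathcal B_s(\varphi,\psi)=\mathbb E[\Gamma_s^N(\varphi)\Gamma^N_s(\psi)]$, it also gives
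$$\mathcal B_s(\varphi,\psi)\le \mathcal B_{s-1}(Q_s\varphi,Q_s\psi)+\tfrac1N\mathcal B_{s-1}\big(Q_s(\tilde g_s\varphi\psi),1\big).\tag{2}$$

**Second moments.** Let $\ell_s^*=\max_{s\le r\le t}\ell_{s,r}(x_s)$ and $\rho_r=\prod_{s\le r}(1+\ell_s^*/N)$. We claim that, for $r\le t$, $\varphi\ge0$ and $0\le\psi\le1$,
$$\mathcal B_r(\varphi,\psi)\le\Gamma_r(\varphi)\Gamma_r(\psi)+\Gamma_r\big(\varphi(\rho_r-1)\big).\tag{3}$$

This holds for $r=0$. Suppose it holds before time $r$. Put $\varphi_s=Q_{s+1}\cdots Q_r\varphi$, and define $\psi_s$ likewise. Since $\tilde g_s\psi_s\le\ell_{s,r}\le\ell_s^*$, iterating (2) gives
$$\mathcal B_r(\varphi,\psi)\le\Gamma_r(\varphi)\Gamma_r(\psi)+\frac1N\sum_{s\le r}\mathcal B_{s-1}\big(Q_s(\ell^*_s\varphi_s),1\big).$$
By the induction hypothesis, the $s$-th summand is at most $\Gamma_r(\varphi\rho_{s-1}\ell_s^*)$. As $\sum_{s\le r}\rho_{s-1}\ell_s^*/N=\rho_r-1$, the claim follows.

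Now drop the index $t$. Let $\delta=\Gamma(1-1/\rho)$ and $\psi=(1+f_k)/2$. Let $\hat\psi\in[0,1]$ be the filter's estimate of $\Gamma(\psi)$, so that $\Gamma^N(\psi)=W\hat\psi$.

**Bias.** The inequality $1/W\ge2/\rho-W/\rho^2$ gives
$$\hat\psi\ge2\Gamma^N(\psi/\rho)-W\,\Gamma^N(\psi/\rho^2).$$
This also holds when $W=0$. By (3), $\mathbb E\hat\psi\ge\Gamma(\psi/\rho)\ge\Gamma(\psi)-\delta$. Applying the same bound to $1-\psi$ shows that $|\mathbb E\hat\psi-\Gamma(\psi)|\le\delta$.

**Mean square error.** For $0\le\varphi\le1$, split $(\Gamma^N-\Gamma)(\varphi)$ into
$$\Delta_\varphi=(\Gamma^N-\Gamma)(\varphi/\rho),\qquad \Delta'_\varphi=(\Gamma^N-\Gamma)\big(\varphi(1-1/\rho)\big).$$
By (3), $\mathbb E\Delta_\varphi^2\le\delta$. By unbiasedness, $\mathbb E|\Delta'_\varphi|\le2\delta$.

The error $|\hat\psi-\Gamma(\psi)|$ is at most 1, and also at most $|(\Gamma^N-\Gamma)(\psi)|+|W-1|$. It is therefore at most
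$$|\Delta_\psi|+|\Delta_1|+\min\{1,|\Delta'_\psi|+|\Delta'_1|\}.$$
This has $L^2$ norm at most $4\sqrt\delta$. For $f_k$, the bias is thus at most $2\delta$ and the mean square error at most $64\delta$.

**Averaging over histories.** We have $\delta\le\sum_{s\le t}\Gamma(\ell_s^*)/N$. It remains to show that $\mathbb E\,\ell_s^*(X_s)\le2\Lambda$.

Condition on $Y_{1:s-1}$ and the controller's random numbers. Let $P$ be the conditional law of $(X_s,Y_{s:n})$, and let $P_0$ be the product of its two marginals. Then $(\ell_{s,r})_{r\ge s}$ is the density process of $P$ with respect to $P_0$, so it is a $P_0$-martingale. Cauchy–Schwarz and Doob's $L^2$ inequality give
$$\mathbb E_P\max_r\ell_{s,r}=\mathbb E_{P_0}\big[\ell_{s,n}\max_r\ell_{s,r}\big]\le2\,\mathbb E_{P_0}\ell_{s,n}^2=2\,\mathbb E_P\,\ell_{s,n}.$$
Hence $\mathbb E\,\delta\le2n\Lambda/N$. ∎

## B Proof of Proposition 2

All weights are equal, so the genealogy is independent of the initial angles $\phi_1,\dots,\phi_N$. Put $u_t=m_{t,1}$. At time $n$, the true state and every particle satisfy $s_n=\theta\sum_{t<n}u_t\cos(t\phi)$, each with its own angle $\phi$.

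Two independent uniform picks from the population at time $t$ have the same initial ancestor with probability $1-(1-1/N)^t$. With $q=\min\{1,n/N\}$, this probability is at least $tq/(2n)$. Therefore
$$x:=\sum_{t<n}\mathbb E u_t^2=\frac12\sum_{t<n}\big(1-(1-1/N)^t\big)\ge\frac{(n-1)q}{8}.$$
Let $b^N$ be the empirical law of the particles at time $n$. Resampling is unbiased, so $\mathbb E\,b^N(s_n)=\theta x$.

For $t,t'<n$, let $I,I',I''$ be the initial ancestors of independent uniform picks at times $t,t',n$. Then
$$\mathbb E\,b^N(s_n^2)=\theta^2\sum_{t,t'<n}\mathbb E\big[\cos(t\phi_I)\cos(t'\phi_{I'})\cos(t\phi_{I''})\cos(t'\phi_{I''})\big].$$
Condition on the three ancestors. The expectation vanishes if $I\ne I'$, so a diagonal term is at most $2\mathbb Eu_t^2$. For $t\ne t'$, it vanishes unless $I=I'=I''$, in which case it equals $1/4$.

Trace the lineages backward. Two of them meet with probability at most $n/N$. Given these two, the third meets one of them with probability at most $2n/N$. Thus $\mathbb P(I=I'=I'')\le2q^2$, and
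$$\mathbb E\,b^N(s_n^2)\le\theta^2\big(2x+(n-1)^2q^2/2\big)\le\theta^2(2x+32x^2).$$

Under the true belief $\phi$ is uniform, so $b_n(s_n)=0$ and $\mathbb E\,b_n(s_n^2)=\theta^2x/2$. Using $|\sin s-s|\le s^2/2$, we obtain
$$\mathbb E[m_{n,2}-b_n(f_2)]\ge\theta x-16\,\theta^2x(1+x).$$
With $\theta=1/(32(1+x))$, the right side is $x/(64(1+x))$. Since $x\ge\min\{1,n^2/N\}/16$, the result follows. ∎

## C Proof of Proposition 3

Let $v=128n\Lambda/N$, so that $v\le\varepsilon/6$. Fix $t$ and $k$, and put
$$\varphi_i=\operatorname{sign}\big(m_{t,k}-\bar e_{t,k}(H_t)\big)\,\big(e_{t,k}(\xi_i,H_t)-\bar e_{t,k}(H_t)\big).$$
Then $|\varphi_i|\le2$, and
$$\mathbb E|m_{t,k}-\bar e_{t,k}(H_t)|\le\sigma+\frac1M\sum_i\mathbb E\varphi_i.\tag{4}$$

Let $\omega$ collect the random numbers of the system and the controller. The history $H_s$ is a function of $(\omega,m_{1:s-1})$. Let $P$ be the law of $(\omega,\xi_{1:M},m_{1:t})$.

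Fix $i$. Let $P'$ be the law of the same variables in a second experiment, where $\bar e_s(H_s)$ replaces $e_s(\xi_i,H_s)$ in every output. Under $P'$, the pair $(\omega,m_{1:t})$ is independent of $\xi_i$. The rest of the loop is then a passive controller for copy $i$. Proposition 1 gives
$$\mathbb E_{P'}\varphi_i=0,\qquad \mathbb E_{P'}\varphi_i^2\le v,\qquad 
\mathbb E_{P'}\|e_s(\xi_i,H_s)-\bar e_s(H_s)\|_2^2\le Kv.$$

The two experiments differ only in the conditional means of their Gaussian outputs. By the chain rule for relative entropy,
$$\mathrm{KL}(P'\|P)=\sum_{s\le t}\frac{\mathbb E_{P'}\|e_s(\xi_i,H_s)-\bar e_s(H_s)\|_2^2}{2\sigma^2M^2}\le\frac{nKv}{2\sigma^2M^2}\le\frac v2.$$

Let $p,p'$ be densities of $P,P'$ with respect to a common measure. Put $\eta^2=\int(\sqrt p-\sqrt{p'})^2$, so that $\eta^2\le\mathrm{KL}(P'\|P)$. We have
$$|p-p'|\le2\sqrt{p'}\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2.$$
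By Cauchy–Schwarz, $\mathbb E_P\varphi_i\le2\eta\sqrt v+2\eta^2\le(1+\sqrt2)v$.

The second bound of Proposition 1 involves only the law of the history. It applies under $P$, since the whole loop is a passive controller. Hence $\mathbb E|\bar e_{t,k}(H_t)-b_t(f_k)|\le v/32$.

Combining this with (4), the error is at most $\sigma+3v\le\varepsilon$. The cost is $3nMN$. ∎

## D Proof of Proposition 4

For part (ii) we may take $\varepsilon=1/16$. In both parts we may clip the outputs to $[-1,1]^K$. We may also assume $T\le\Lambda n^3/\varepsilon^2$, since otherwise the bounds hold already. Set
$$\kappa=\lceil32\log(10\Lambda n^3/\varepsilon^3)\rceil,\quad B=\lfloor n/(2\kappa)\rfloor,\quad\alpha=B^{-1/2},\quad S=\lfloor\Lambda/6\rfloor,\quad n_1=\kappa B.$$
For $C$ large enough, $B\ge2$. Moreover,
$$Te^{-\kappa/32}\le\varepsilon/10,\qquad e^{-\kappa/8}\le\varepsilon/10.\tag{5}$$
The number of modes $L$ and the number of rounds $D\le n/2$ will be chosen later.

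### D.1 A random model

Let $R$ be a large integer. Draw three independent families of secrets:

- independent fair **signs** $\beta(j,w,t,v)$, for $j\le L$, $w\le R$, $t\le n_1$ and $v\le S$;
- independent **passwords** $\tau(y,d,\mathcal C)$, uniform on $\{1,\dots,R\}$, for $y\in(\{1,\dots,S\}\times\{\pm1\})^{n_1}$, $d\le D$ and $\mathcal C\subset\{1,\dots,L\}$;
- **payloads** $c_{j,d}\in\{\pm1\}^K$, whose law is specified in D.3 and D.4.

**First phase.** Divide the times $1,\dots,n_1$ into $\kappa$ blocks of length $B$, and let $i(t)$ be the block containing $t$. Actions have no effect on the states at these times.

At time 1 the state draws a uniform *mode* $j\le L$. At the start of block $i$ it draws a uniform *label* $w_i\le R$. It keeps the mode and all labels drawn so far.

At each time $t\le n_1$, the state then draws a uniform *slot* $v\le S$ and a sign $o$ with mean $\alpha\beta(j,w_{i(t)},t,v)$. The observation is this pair $(v,o)$. Thus $G$ and $g$ only read a coordinate of the state and contain no secret.

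For $y=((v_t,o_t))_{t\le n_1}$, define
$$\operatorname{score}(j,w_{1:\kappa},y)=\alpha\sum_{t\le n_1}o_t\,\beta(j,w_{i(t)},t,v_t).$$

**Second phase.** After time $n_1$ the observations are constant. The state consists of $(j,w_{1:\kappa})$ and the last action. An action is a triple $(y,\tau',\mathcal C)$.

At time $n_1+d$, for $1\le d\le D$, the feature vector equals $c_{j,d}$ if
$$\tau'=\tau(y,d,\mathcal C),\qquad j\notin\mathcal C,\qquad\operatorname{score}(j,w_{1:\kappa},y)\ge\kappa/2.$$
In every other case, and at every other time, it is zero.

**The simulator.** The tracker may choose the random numbers it passes to $F$, so we tabulate $F$. Cut $[0,1]$ into $R'$ equal cells. For each time in the first phase, each previous state and each cell, store an independent draw from the transition law above. Treat the initial law in the same way.

The model given to the tracker is the one this table defines. Reading a new entry produces a fresh draw from the untabulated law. Reading an old entry reveals nothing new.

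**The controller.** Write $Y=Y_{1:n_1}$. At time $n_1+d-1$, for $1\le d\le D$, the controller plays $(Y,\tau(Y,d,\mathcal C_d),\mathcal C_d)$. At other times it plays a fixed action. The set $\mathcal C_d$ depends only on the outputs and payload variables of earlier rounds. Put
$$m^d=m_{n_1+d},\qquad q^d=\frac1L\sum_{j\notin\mathcal C_d}c_{j,d}.$$

**Large tables.** Let $R'\to\infty$ and then $R\to\infty$, with everything else fixed. The notation $o(1)$ refers to this limit.

In the first limit the tabulated transition laws converge to the untabulated ones. In the second, for each mode and block, the empirical law of the $R$ sign patterns $\beta(j,w,\cdot,\cdot)$ converges to the uniform law. So consider the limiting model, in which each block draws a uniform sign pattern.

In that model $Y=((v_t,o_t))$ is uniform and independent of $j$. The products $\chi_t=o_t\beta(j,w_{i(t)},t,v_t)$ are independent signs of mean $\alpha$, and are independent of $(j,Y)$. For $s\le n_1$,
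$$\ell_{s,n}(X_s)=2S\prod_{t>s,\ i(t)=i(s)}(1+\alpha\chi_t),\qquad 
\mathbb E\,\ell_{s,n}(X_s)\le2S(1+1/B)^B<\Lambda.$$
For $s>n_1$ the ratio equals 1. These ratios do not depend on the controller.

Given $(j,Y)$, the score $\alpha\sum_t\chi_t$ has mean $\kappa$. By Hoeffding's inequality, it is below $\kappa/2$ with probability at most $e^{-\kappa/8}$.

There are finitely many observation sequences, and each has positive probability in the untabulated and limiting models. The law of $Y$, the means of the ratios and the posterior law of $(j,\operatorname{score})$ therefore converge in the two limits. With probability $1-o(1)$ over the secrets and the table:

- (a) the model satisfies $(\mathrm H_\Lambda)$;
- (b) the law of $Y$ is within $o(1)$ of uniform in total variation;
- (c) along every run, $|b_{n_1+d}(f_k)-q_k^d|\le e^{-\kappa/8}+o(1)$.

Averaging the tracker's guarantee over the random model and its controller gives
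$$\mathbb E|m^d_k-q_k^d|\le\varepsilon+\varepsilon/10+o(1).\tag{6}$$

### D.2 Each mode is expensive to open

The actions do not affect $Y$, so we may draw it in advance.

Consider a call to $F$ that reads a new table entry for time $t$. Call it a **hit** if the returned slot equals the slot $v_t$ of $Y_t$. Assign the hit to the triple $(j,i(t),w_{i(t)})$ of the returned state. A mode is **open** once its triples have received more than $B^2/4$ hits in total. Until then it is **closed**.

Define an **ideal experiment** by two changes:

1. $Y$ is uniform and independent of the secrets and the table.
2. A call to $f$ for round $d$ returns zero unless its mode is open and its action is the one the controller has already played for round $d$. If both conditions hold, it returns the true value.

**Lemma.** *For suitably large $R$ and $R'$, the ideal experiment satisfies*
$$\mathbb E[\text{number of modes ever opened}]\le\frac{4T}{SB^2},\qquad \mathbb E|m_k^d-q_k^d|\le2\varepsilon\quad\text{for all }d,k.\tag{7}$$

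*Proof.* Each new entry is a hit with conditional probability $1/S$. This gives the first bound.

By (b), the first change alters the joint law by $o(1)$ in total variation. It remains to bound the probability that the second change ever alters an answer. The runs with and without that change agree until it does, so we may compute this probability in the ideal experiment.

An answer can be altered in two ways. The first is that the tracker guesses a password that the controller has not yet used. The run so far is independent of that password, so this has probability at most $T/R$ in total.

The second is that the tracker calls $f$ with $y=Y$, a closed mode and a score of at least $\kappa/2$.

To bound this event, let the filtration contain from the start $Y$, the tracker's random numbers, the passwords and the payload variables. Add the table entries as they are read. Add all the signs of a mode when it opens. The ideal run is adapted to this filtration.

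The likelihood of each table entry involves a single sign $\beta$. The signs of closed modes are therefore conditionally independent at every stage.

When an entry is read, reveal its mode, label and slot first, and its sign $o$ afterwards. Suppose the mode is closed and the relevant $\beta$ has conditional mean $u$. Bayes' rule replaces $u$ by $(u+\alpha o)/(1+\alpha uo)$. This change is conditionally centered, and its size is at most
$$\frac{\alpha(1-u^2)}{1-\alpha|u|}\le2\alpha.$$

For a triple $(j,i,w)$, let $\nu$ count its hits. Let $\mu$ be the conditional mean of
$$\alpha\sum_{t:\,i(t)=i}o_t\,\beta(j,w,t,v_t).$$
Freeze both when $j$ opens, just before its signs are revealed. Then $\mu$ starts at zero and changes only at hits. Each change is conditionally centered and of size at most $2\alpha^2=2/B$.

By Hoeffding's lemma, $\exp(\lambda\mu-2\lambda^2\nu/B^2)$ is a supermartingale. Take $\lambda=\kappa/4$. By the maximal inequality, except with probability $e^{-\kappa/32}$,
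$$\mu\le\frac18+\frac{\kappa\nu}{2B^2}\qquad\text{at all times.}\tag{8}$$
Apply this to the first, second, …, $T$-th distinct triple to be hit. Each is identified before the sign of its first hit is revealed. Triples never hit have $\mu=0$. Hence (8) holds for all triples, except with probability $Te^{-\kappa/32}$.

Suppose (8) has held so far, and the tracker calls $f$ at $(j,w_{1:\kappa})$ with $y=Y$ and $j$ closed. The $\kappa$ triples involved have at most $B^2/4$ hits in total. The conditional mean of the score is thus at most $\kappa/8+\kappa/8=\kappa/4$.

The score is a sum of $\kappa B$ conditionally independent terms in $[-\alpha,\alpha]$. By Hoeffding's inequality, it reaches $\kappa/2$ with conditional probability at most $e^{-\kappa/32}$.

Altogether, some answer is altered with probability at most $T/R+2Te^{-\kappa/32}$. By (5), this is at most $\varepsilon/5+o(1)$. Since $|m^d_k-q^d_k|\le2$, inequality (6) bounds the ideal error by $3\varepsilon/2+o(1)$. ∎

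The rest of the proof takes place in the ideal experiment.

### D.3 Passive controllers

Take $D=1$, $\mathcal C_1=\emptyset$ and $L=\lfloor1/(49\varepsilon^2)\rfloor$. Let all payload coordinates be independent fair signs. The controller is passive.

Let $r$ be the number of modes still closed when $m^1$ is output. The run has not used their payloads. Given the run and the other payloads, their first coordinates are still independent fair signs.

The sum $\Sigma$ of these $r$ signs is symmetric, and
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{r/3}\ge\frac r{\sqrt{3L}}.$$
If at most $L/2$ modes were opened on average, we would have
$$\mathbb E|m^1_1-q^1_1|\ge\frac1{2\sqrt{3L}}>2\varepsilon,$$
contrary to (7). So more than $L/2$ modes are opened on average, and (7) gives $T>SB^2L/8$. This proves (i).

### D.4 Arbitrary controllers

We use an interactive fingerprinting attack in the manner of Steinke and Ullman (2015). Identity (9) below is the standard fingerprinting identity (see Bun et al., 2017).

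Take $D=\lfloor n/2\rfloor$ and $L=\lfloor\sqrt{DK}/33\rfloor$. For $C$ large enough, $L\ge1$. Draw independent $p_{d,k}$, uniform on $[-1,1]$. Given these, draw independent signs $c_{j,d,k}$ with mean $p_{d,k}$.

The controller starts from $\mathcal C_1=\emptyset$ and computes
$$Z_{j,d}=\sum_{r\le d}\mathbf 1\{j\notin\mathcal C_r\}\,\langle m^r,\,c_{j,r}-p_r\rangle,\qquad 
\mathcal C_{d+1}=\{j:Z_{j,d}>4\sqrt{DK}\}.$$
Once $Z_{j,d}$ exceeds the threshold, it stops changing. Its increments are at most $2K$, and $2K\le4\sqrt{DK}$ because $K\le n\le4D$. Hence, in every run,
$$\sum_jZ_{j,D}\le8L\sqrt{DK}<DK/4.$$

Suppose that at most $3L/16$ modes are opened on average. We derive the opposite inequality in expectation.

**Few closed modes are switched off.** Define $Z'_{j,d}$ like $Z_{j,d}$, but keep only the rounds $r$ in which $j$ is closed when $m^r$ is output.

In round $r$, no answer involves $c_{j,r}$ until $j$ opens. No answer involves a later payload either. The vector
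$$\mathbf 1\{j\notin\mathcal C_r,\ j\text{ closed when }m^r\text{ is output}\}\,m^r$$
therefore does not depend on $c_{j,r}$.

It follows that $Z'_{j,\cdot}$ is a martingale whose increments have conditional variance at most $K$. By Kolmogorov's inequality, it ever exceeds $4\sqrt{DK}$ with probability at most $1/16$. If $j$ never opens, then $Z_{j,\cdot}=Z'_{j,\cdot}$. Thus, for every $d$,
$$\mathbb E|\mathcal C_d|\le3L/16+L/16=L/4.$$

**Accurate outputs correlate with the remaining payloads.** Fix $d$ and $k$. Condition on all the underlying variables except $p=p_{d,k}$ and the signs $c_j=c_{j,d,k}$.

The set $\mathcal C_d$ is then fixed. In round $d$, only calls with the action actually played can return a nonzero value. So $m_k^d$ is a function of $(c_j)_{j\notin\mathcal C_d}$.

Let $\Phi(p)$ be its mean given $p$. Differentiating the product law of the signs gives
$$\mathbb E\Big[m_k^d\sum_{j\notin\mathcal C_d}(c_j-p)\,\Big|\,p\Big]=(1-p^2)\Phi'(p).$$
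Integrating by parts over $[-1,1]$ and removing the conditioning,
$$\mathbb E\Big[m^d_k\sum_{j\notin\mathcal C_d}(c_j-p)\Big]=2\,\mathbb E[p\,m_k^d].\tag{9}$$

Now $\mathbb E[p\,q^d_k]=\frac13(1-\mathbb E|\mathcal C_d|/L)\ge\frac14$. By (7), $\mathbb E|m^d_k-q^d_k|\le\frac18$. The right side of (9) is therefore at least $1/4$.

Summing over $d$ and $k$ gives $\mathbb E\sum_jZ_{j,D}\ge DK/4$, a contradiction.

So more than $3L/16$ modes are opened on average, and (7) gives
$$T>\frac{3}{64}\,SB^2L\ge\frac{c\,\Lambda\sqrt K\,n^{5/2}}{\log^2(n\Lambda)}.$$
This proves (ii). ∎
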